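# How the Limit of the Exponential Penalty Method for Minimax Problems Depends on Its Two Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential penalty method of Strodiot and Nguyen has two parameters $1\le s<r$, with $r/s\to\infty$. We ask how the saddle point that it finds depends on them. The constraints are convex and analytic, with bounded feasible sets and Slater points. The payoff is $u(x)+K(x,y)-v(y)$, where $K$ is analytic and convex–concave and $u,v$ are finite maxima of convex analytic functions. If $u$ and $v$ are polyhedral, the whole sequence converges to a point independent of the parameters. In general, there is a limit $Z(\alpha)$ for each rule $s=r^\alpha$, $0\le\alpha<1$. Up to auxiliary coordinates, the maps $Z$ which occur are exactly the bounded maps definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. In the same sense, the sets of saddle points attainable by varying the parameters are exactly the nonempty, compact, connected, definable sets of dimension at most one. Both realizations need only a bilinear $K$ and box constraints.

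**Key Words.** Exponential penalty method, saddle points, nondifferentiable minimax problems, selection of solutions, o-minimal structures.

## 1. Introduction

A convex–concave minimax problem often has many saddle points. They all give the same value, but they are different strategies, and it is natural to ask which of them a numerical method returns.

Strodiot and Nguyen (Ref. 1), extending a method of Murphy (Ref. 2), treat a payoff $f$ under constraints $g_i(x)\le0$, $h_j(y)\le0$ by computing unconstrained saddle points of

$$F_k(x,y)=f(x,y)+\frac1{s(k)}\Big\{\sum_{i=1}^p\exp[r(k)g_i(x)]-\sum_{j=1}^q\exp[r(k)h_j(y)]\Big\}.\tag{1}$$

Among their suggested parameters are $r(k)=b^k$, $s(k)=a^k$, with $1<a<b$. They obtain convergence of the whole sequence when the saddle point is unique. Our question concerns the remaining case. *Can the limit depend on $a$ and $b$, and if so, in what ways?*

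Results in mathematical programming suggest that it cannot. For linear programs, Cominetti and San Martín (Ref. 3) showed that the exponential penalty trajectory tends to a center of the optimal face. Auslender, Cominetti, and Haddou (Ref. 4) studied a wide class of penalties with a second scale factor. Alvarez (Ref. 5) and Champion (Ref. 6) proved convergence to a center for classes of nonlinear convex programs. Without assumptions of analytic type, barrier trajectories can oscillate (Ref. 7), while o-minimality has been used to prove that they converge (Ref. 8). We know of no earlier description of the dependence of the limit on the relation between $r$ and $s$.

We give such a description for a class of nondifferentiable minimax problems built from analytic functions, with bounded feasible sets and Slater points. If the nondifferentiable terms are polyhedral, the limit is independent of the parameters, although it need not be the center. If maxima of convex quadratics are allowed, chosen coordinates of the limit can be any bounded function of $\ln a/\ln b$ built from arithmetic operations, exponentials, and logarithms. For the full class, we determine exactly which functions occur, and which sets of saddle points can be reached, up to auxiliary coordinates.

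Section 2 fixes the assumptions. Section 3 gives the restrictions on the limits and the convergence theorem. Section 4 states the main result, and Section 5 treats arbitrary parameter sequences. All proofs are collected in Section 6. For convex analysis we refer to Ref. 9.

## 2. Problem Formulation and Assumptions

Let
$$C_0=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,p\},\qquad D_0=\{y\in\mathbb R^m\mid h_j(y)\le0,\ j=1,\dots,q\}.$$

**Problem (P).** Find a saddle point of $f$ on $C_0\times D_0$, minimizing in $x$ and maximizing in $y$.

Unless a domain is specified, *analytic* means real analytic on the whole space. The following assumptions hold throughout.

(A1) $f(x,y)=u(x)+K(x,y)-v(y)$, where $K$ is analytic and convex–concave, and each of $u,v$ is the maximum of finitely many convex analytic functions.

(A2) The functions $g_i,h_j$ are convex and analytic.

(A3) $C_0$ and $D_0$ are bounded, and some point satisfies all the constraints strictly.

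A *box constraint* $\xi\in[\xi^-,\xi^+]$ always means the pair $\xi^--\xi\le0$, $\xi-\xi^+\le0$.

An *admissible choice* is a pair of sequences with $1\le s(k)<r(k)$ and $r(k)/s(k)\to\infty$. Its *exponents* are
$$\alpha_k=\ln s(k)/\ln r(k)\in[0,1).$$
For $r(k)=b^k$, $s(k)=a^k$, the exponent is the constant $\ln a/\ln b$. An unconstrained saddle point $z_k=(x_k,y_k)$ of (1) is a *trial solution*.

**Theorem 2.1** (Ref. 1, Theorems 3.2, 3.3, 4.1). For an admissible choice and all large $k$, trial solutions exist and lie in $C_0\times D_0$. Their accumulation points solve (P).

We usually omit $k$ and write
$$t=1/r,\qquad \ell=\ln r,\qquad \rho=r/s\le r.$$
The symbol $O(t^\infty)$ means $O(t^N)$ for every $N$. Let $c_1,\dots,c_{p+q}$ be the functions $g_i,h_j$, regarded as functions of $z=(x,y)$. Put
$$w(z)=u(x)+v(y),\quad T_0=(\nabla_xK,-\nabla_yK),\quad T=T_0+\partial w,\quad P=\frac1s\sum_i e^{rc_i}.$$
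The operators $T_0$ and $T$ are monotone. Trial solutions are characterized by
$$0\in T(z_k)+\nabla P(z_k),\qquad \nabla P(z_k)=\sum_i\lambda_i^k\nabla c_i(z_k),\qquad\lambda_i^k=\rho\,e^{rc_i(z_k)}.\tag{2}$$

We also need two classes of functions. Let $\varphi^\dagger$ equal $1/\varphi$ where $\varphi\ne0$, and $0$ elsewhere. The *elementary* functions of $\alpha$ form the smallest class containing the real constants and the identity and closed under sums, products, $\dagger$, $\exp$, and logarithms of positive functions.

A *restricted analytic function* agrees on a cube $[-1,1]^\nu$ with a function analytic near that cube, and vanishes outside it. A set or map is *definable* if it is described by a first-order formula over the ordered real field using real constants, $\exp$, and restricted analytic functions. This is the structure $\mathbb R_{\rm an,exp}$. We use the following known facts.

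(O1) Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable functions of one variable are piecewise continuous and monotone, with finitely many pieces (Refs. 10–12).

(O2) For a nonempty definable set $V$, one has $\dim(\overline V\setminus V)<\dim V$. Definable maps do not increase dimension. If $\dim V\le1$, a coordinate projection has only finitely many infinite fibers in $V$. Compact definable sets have finite definable triangulations (Ref. 12, Chapters 4 and 8).

(O3) A definable function of one variable is bounded near $+\infty$ by an iterate of $\exp$ (Ref. 11).

(O4) A definable function is given, on each of finitely many definable pieces, by an expression built from constants, the variables, sums, products, $\exp$, $\ln$ (extended by zero), and restricted analytic functions (Ref. 10, Corollary 4.7).

## 3. Existence of the Limit and Convergence Theorems

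The *attainable set* $\mathcal A$ consists of all accumulation points of trial solutions, over all admissible choices. A subsequence of an admissible choice is admissible, so each point of $\mathcal A$ is the limit for some choice.

**Theorem 3.1.** For every admissible choice, the trial solution is unique for large $k$. Moreover:

(i) For each $\alpha\in[0,1)$ there is a solution $Z(\alpha)$ of (P) such that $z_k\to Z(\alpha)$ for every admissible choice with constant exponent $\alpha$. The map $Z$ is bounded and definable.

(ii) For all but finitely many $\alpha\in[0,1)$, the same conclusion holds for every admissible choice with $\alpha_k\to\alpha$.

(iii) The set $\mathcal A$ is nonempty, compact, connected, definable, and of dimension at most one.

We next identify problems for which $\mathcal A$ is a single point. Consider the Kuhn–Tucker set
$$\mathcal K=\Big\{(z,\lambda)\ \Big|\ \lambda\ge0,\ c(z)\le0,\ \langle\lambda,c(z)\rangle=0,\ 0\in T(z)+\sum_i\lambda_i\nabla c_i(z)\Big\}.$$
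It is nonempty and compact by (A3). It is convex, being the set of saddle points of the convex–concave Lagrangian of (P). Make three successive selections.

1. Among the multipliers occurring in $\mathcal K$, keep those which maximize $|\lambda|=\sum_i\lambda_i$.
2. Among these, let $\lambda^*$ be the unique minimizer of $H(\lambda)=\sum_i\lambda_i(\ln\lambda_i-1)$.
3. On $S^*=\{z\mid(z,\lambda^*)\in\mathcal K\}$, minimize the largest component of $c(z)$, then the second largest, and so on. Let $\hat z$ be a resulting point.

**Theorem 3.2.** Suppose that either (a) $u$ and $v$ are polyhedral, or (b) $K=0$. Then $\hat z$ is unique, and $(z_k,\lambda^k)\to(\hat z,\lambda^*)$ for every admissible choice.

**Comment.** Case (a) includes every analytic convex–concave payoff. Case (b) is a pair of convex programs. There, convergence to the center is of the kind established in Refs. 5 and 6, and we include it for comparison.

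In case (b), the first two selections exclude no solution. In a minimax problem they can determine the limit. For $f=-xy$ on $[0,1]^2$, the saddle points are the points $(x,0)$, and the multiplier of $y\ge0$ is $x$. The limit is therefore $(1,0)$, and not the center $(1/2,0)$.

## 4. Main Result

Theorem 3.2 fails once a bilinear coupling is combined with a maximum of two convex quadratics.

**Example 4.1.** Let $x\in[-1,1]$, $y=(\beta_0,\beta_1,\beta_2)\in[-1,1]\times[0,1]^2$, and
$$f=x\beta_0-\big[\beta_1+20(\beta_1^2+\beta_2^2)+2\,|\beta_0-9\beta_1^2+\beta_2^2|\big].$$
Take $r(k)=b^k$, $s(k)=a^k$, with $1<a<b$. Then $x_k\to-1$ if $a^2<b$, and $x_k\to1$ if $a^2>b$.

The main result says that Theorem 3.1(i) lists every restriction on this dependence. Let $\Pi z$ denote the first $n_0$ coordinates of $x$.

**Theorem 4.1.** For a map $\zeta:[0,1)\to\mathbb R^{n_0}$, the following statements are equivalent.

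(i) The map $\zeta$ is bounded and definable.

(ii) Some problem satisfying (A1)–(A3) has $\Pi Z(\alpha)=\zeta(\alpha)$ for every $\alpha\in[0,1)$.

(iii) Some such problem has a bilinear $K$ and only box constraints.

If $\zeta$ is bounded and has elementary components, then $u$ and $v$ in (iii) can be taken to be maxima of convex polynomials of degree at most two.

**Comment.** The equality is exact, also at discontinuities. For instance, given any $\alpha_0\in[0,1)$, there is a problem with quadratic pieces in which the first coordinate tends to $1$ for the exponent $\alpha_0$ and to $0$ for every other constant exponent.

The proof builds a circuit into the payoff. Encoding arithmetic gates by terms with rapidly decreasing weights is a known device; see, for example, Ref. 13. Here the payoff cannot depend on $r$ or $s$, and it must remain convex–concave. We therefore make the problem measure $1/r$ from the distances between its trial solution and the boundary. Powers of this measurement serve as the weights, and the penalty supplies the exponentials and logarithms.

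## 5. Arbitrary Choices of the Parameters

For continuous maps, the realization can be made valid for all admissible choices at once.

**Theorem 5.1.** Let $\zeta:[0,1]\to\mathbb R^{n_0}$ be continuous and definable. There is a problem satisfying (A1)–(A3), with bilinear $K$ and box constraints, such that
$$\Pi z_k-\zeta(\alpha_k)\to0$$
for every admissible choice. If $\zeta$ has elementary components, the pieces of $u$ and $v$ can be taken of degree at most two.

**Corollary 5.1.** A subset of $\mathbb R^{n_0}$ equals $\Pi\mathcal A$ for some problem satisfying (A1)–(A3) if and only if it is nonempty, compact, connected, definable, and of dimension at most one. A bilinear $K$ and box constraints suffice.

**Remark 5.1.** Ref. 1 recommends that $r$, $s$, and $r/s$ all tend to infinity. This does not ensure convergence of the sequence, even if all three increase. In Theorem 5.1, take $\{\alpha_k\}$ dense in $(0,1)$ and let $r(k)$ grow fast enough. Then $\{\Pi z_k\}$ accumulates at every point of $\zeta([0,1])$.

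## 6. Proofs of Theorems, Corollaries, and Lemmas

**Lemma 6.1.** A convex analytic function which is constant on a segment $[z,z+d]$ is invariant under translation by $\mathbb Rd$.

**Proof.** By analyticity, it is constant on $z+\mathbb Rd$. A finite convex function which is constant on a line is constant on every parallel line (Ref. 9, Theorem 8.6). □

**Proof of Theorem 3.1.** Parametrize $(r,s)$ by $(\rho,\alpha)\in(1,\infty)\times[0,1)$. There is $\rho_0>1$ such that trial solutions exist and are all feasible whenever $\rho\ge\rho_0$. Otherwise, some admissible choice would contradict Theorem 2.1.

Let $z,z'$ be trial solutions for the same such parameters. By (2) and monotonicity,
$$\langle\nabla P(z)-\nabla P(z'),z-z'\rangle\le0.$$
Thus $P$, and hence each $e^{rc_i}$, is affine on $[z,z']$. Since $c_i$ is convex, it is constant there. Lemma 6.1 and (A3) give $z=z'$.

The resulting map $z(\rho,\alpha)$ is bounded and has a closed graph, so it is continuous. It is definable by (2), because the data are needed only on a bounded box.

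The set $V=\{(1/\rho,\alpha,z(\rho,\alpha))\mid\rho\ge\rho_0,\ 0\le\alpha<1\}$ has dimension two. By (O2),
$$\mathcal A'=\{(\alpha,z)\mid(0,\alpha,z)\in\overline V\}$$
is definable and has dimension at most one. The same holds for its projection $\mathcal A$. Also, $\mathcal A$ is the intersection, over large $j$, of the nested compact connected sets $\overline{z(\{\rho\ge j\})}$. This proves (iii).

For fixed $\alpha$, the limit $Z(\alpha)$ exists by (O1). Being a limit is a first-order condition, so $Z$ is definable. With Theorem 2.1, this proves (i).

The fiber of $\mathcal A'$ over $\alpha$ is the intersection of the nested compact connected sets
$$\overline{z(\{(\rho,\alpha')\mid\rho\ge j,\ |\alpha'-\alpha|\le1/j\})}.$$
It is therefore connected. By (O2), it is finite for all but finitely many $\alpha$, and it then equals $\{Z(\alpha)\}$. This proves (ii). □

**Proof of Theorem 3.2.** Put $T_k=-\nabla P(z_k)\in T(z_k)$. This sequence is bounded, since $\{z_k\}$ is bounded.

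**Claim 6.1.** We have $\lambda^k\to\lambda^*$, and all accumulation points of $\{z_k\}$ lie in $S^*$.

**Proof.** For a Slater point $z^0$, convexity gives
$$\sum_i\lambda_i^k[c_i(z_k)-c_i(z^0)]\le\langle T_k,z^0-z_k\rangle.$$
By (2) and $s\ge1$, we have $\lambda_i^kc_i(z_k)\ge-1$. Hence $\{\lambda^k\}$ is bounded, say $|\lambda^k|\le M$. Then
$$0\le-\langle\lambda^k,c(z_k)\rangle=t\sum_i\lambda_i^k(\ln\rho-\ln\lambda_i^k)=O(t\ell).\tag{3}$$
So every accumulation point of $(z_k,\lambda^k)$ lies in $\mathcal K$.

Replace complementarity in the definition of $\mathcal K$ by $|\lambda|\le M$. This gives a compact subanalytic set on which $(|\lambda|-|\lambda^*|)_+$ vanishes wherever $\langle\lambda,c(z)\rangle$ does. By the Łojasiewicz inequality (Ref. 14, Theorem 6.4), the first function is at most a constant times $|\langle\lambda,c(z)\rangle|^\gamma$ for some $\gamma>0$. Since $\ln\rho\le\ell$, (3) gives
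$$(\ln\rho)\,(|\lambda^k|-|\lambda^*|)_+\to0.\tag{4}$$

Monotonicity of $T$ at $z_k,\hat z$ and convexity of the $c_i$ give
$$\langle\lambda^k-\lambda^*,c(z_k)\rangle\le\langle\lambda^k-\lambda^*,c(\hat z)\rangle\le0.$$
Substituting $rc_i(z_k)=\ln\lambda_i^k-\ln\rho$ and using convexity of $H$, we obtain
$$H(\lambda^k)-H(\lambda^*)\le\sum_i(\lambda_i^k-\lambda_i^*)\ln\lambda_i^k\le(\ln\rho)(|\lambda^k|-|\lambda^*|).$$
Let $\bar\lambda$ be an accumulation point. Division by $\ln\rho$ shows that $|\bar\lambda|\ge|\lambda^*|$, and (4) shows that $H(\bar\lambda)\le H(\lambda^*)$. Thus $\bar\lambda=\lambda^*$. □

Pass to a subsequence with $z_k\to\bar z$, and put $d=\hat z-\bar z$. The segment $[\bar z,\hat z]$ lies in the convex set $S^*$.

**Claim 6.2.** For large $k$, $\langle T_k,d\rangle\le0$.

**Proof.** In case (b), $w$ is constant on the segment. Write $w$ as a maximum of convex analytic pieces. A piece active at the midpoint has an interior maximum on the segment, so it is constant there. By Lemma 6.1, it is invariant along $d$. For large $k$, only these pieces can be active at $z_k+d/2$. Hence $w(z_k+d/2)\le w(z_k)$, and the claim follows from $T_k\in\partial w(z_k)$.

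Consider case (a). If $\lambda_i^*>0$, then $c_i$ vanishes on the segment and is invariant along $d$. Therefore
$$T^*=\lim T_k=-\sum_i\lambda_i^*\nabla c_i(\bar z)$$
satisfies $\langle T^*,d\rangle=0$, and
$$\pi(\theta):=T^*-T_0(\bar z+\theta d)\in\partial w(\bar z+\theta d),\qquad0\le\theta\le1.$$
Let $\phi(z)=\langle T_0(z),d\rangle$. The functions $\phi(\bar z+\theta d)$ and $\langle\pi(\theta),d\rangle$ are nondecreasing and have sum zero. So $\phi$ is constant on the segment and, by analyticity, on the line $\bar z+\mathbb Rd$.

Let $J$ be the Jacobian of $T_0$; the matrix $J+J^{\mathsf T}$ is positive semidefinite. The derivative $\partial_d\phi=d^{\mathsf T}Jd$ is nonnegative everywhere and zero on the line, so its gradient vanishes on the line. Thus $\nabla\phi=J^{\mathsf T}d$ is a constant $-d^*$ there, with $\langle d^*,d\rangle=0$. Also $(J+J^{\mathsf T})d=0$ on the line, so
$$T_0(\bar z+\theta d)=T_0(\bar z)+\theta d^*,\qquad\theta\in\mathbb R.$$
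For any $z$, the expression $\langle T_0(z)-T_0(\bar z)-\theta d^*,z-\bar z-\theta d\rangle$ is nonnegative and affine in $\theta\in\mathbb R$. Its slope must vanish:
$$\langle T_0(z)-T_0(\bar z),d\rangle=-\langle d^*,z-\bar z\rangle.\tag{5}$$

Put $\pi_k=T_k-T_0(z_k)\in\partial w(z_k)$, so that $\pi_k\to\pi(0)$. The graph of $\partial w$ is a finite union of closed convex polyhedra. For large $k$, it therefore contains the segment from $(\bar z,\pi(0))$ to $(z_k,\pi_k)$. Monotonicity between points of this segment and $(\hat z,\pi(0)-d^*)$ gives
$$\langle d^*+\theta(\pi_k-\pi(0)),\,-d+\theta(z_k-\bar z)\rangle\ge0,\qquad0\le\theta\le1.$$
The left side vanishes at $\theta=0$. Differentiating there, we find
$$\langle\pi_k-\pi(0),d\rangle\le\langle d^*,z_k-\bar z\rangle.$$
Adding (5) at $z=z_k$ gives $\langle T_k-T^*,d\rangle\le0$. □

We finish with the comparison argument familiar from convex programming (Refs. 3 and 5). Suppose $d\ne0$. Let $I$ index the functions $c_i$ which are not constant on $[\bar z,\hat z]$. The others are invariant along $d$, so $I\neq\emptyset$ by (A3). Claim 6.2 and convexity give
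$$\sum_{i\in I}e^{rc_i(z_k)}\le\sum_{i\in I}e^{rc_i(z_k+\theta d)},\qquad0\le\theta\le1.$$
Take logarithms, divide by $r$, and pass to the limit. Then $\bar z$ minimizes $c_I=\max_{i\in I}c_i$ on the segment.

The vectors $c(\bar z)$ and $c(\hat z)$ agree outside $I$, so the third selection gives $c_I(\hat z)\le c_I(\bar z)$. Hence $c_I$ is constant on the segment. A function $c_i$, $i\in I$, attaining this maximum at the midpoint is then constant on the segment, a contradiction. Thus every accumulation point equals $\hat z$, whichever $\hat z$ was selected. □

From now on all constraints are box constraints. For a variable $\xi\in[\xi^-,\xi^+]$, we write
$$P'(\xi)=\rho e^{r(\xi-\xi^+)}-\rho e^{r(\xi^--\xi)}$$
for the corresponding partial derivative of $P$. This function is increasing, vanishes at the midpoint, and is $O(t^\infty)$ on compact subsets of $(\xi^-,\xi^+)$. In estimates, variables denote their values at the trial solution.

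**Proof for Example 4.1.** On the feasible set, $f(x,y)<0=f(x,0)$ for $y\ne0$. Hence $y_k\to0$. Let $\sigma\in[-1,1]$ be the subgradient of the absolute value occurring in (2). Stationarity in $\beta_0$ gives $2\sigma=x+O(t^\infty)$. So $|\sigma|<1$ and $\beta_0=9\beta_1^2-\beta_2^2$. The remaining conditions give
$$\rho e^{-r\beta_1}=1+o(1),\qquad\rho e^{-r\beta_2}=(40+2x)\beta_2+O(t^\infty),\qquad P'(x)=-\beta_0.$$
With $\rho=r^{1-\alpha}$, we obtain $\beta_1\sim(1-\alpha)t\ell$ and $\beta_2\sim(2-\alpha)t\ell$. Thus
$$P'(x)=-t^2\ell^2\,[(1-2\alpha)(5-4\alpha)+o(1)].$$
This forces $x\to-1$ if $\alpha<1/2$, and $x\to1$ if $\alpha>1/2$. □

**Proof of Theorem 4.1.** Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.1. To prove that (i) implies (iii), we associate a problem with each circuit and find the equations for its trial solution (Claims 6.3 and 6.4). We then determine what circuits can compute (Claims 6.5 and 6.6).

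*Circuits.* A *register* is a real polynomial in $\tau,1/\tau,\eta_1,\eta_2,\dots$. A *circuit* is a finite list of gates, and its registers are those involving only the $\eta_j$ of its gates. Gate $j$ consists of:

- a compact box $Q_j\subset\mathbb R^{n_j}$ with nonempty interior;
- a convex analytic function $\psi_j$ on $\mathbb R^{n_j}$;
- a register $A_j$ and an $n_j$-vector of registers $B_j$, not involving $\eta_i$ for $i\ge j$;
- an integer $N_j$ such that $\tau^{N_j}$, $\tau^{N_j}A_j$, and $\tau^{N_j}B_j$ are polynomials divisible by $\tau^{3N_{j-1}}$, where $N_0=1$.

Any sufficiently large $N_j$ meets the last requirement. An *extension* of a circuit is obtained by appending gates.

*The problem of a circuit.* The minimizing vector $x$ consists of $x',x''\in[0,1]$ and, for each gate, $x^j\in Q_j$ and $\xi_j,\xi_j'\in[-R_j,R_j]$. Here $R_j/2$ bounds both $\|x^j\|^2/2$ and $|\psi_j|$ on $Q_j$. Put
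$$G=\sum_j\Big[\tau^{N_j}\big(A_j\xi_j-\langle B_j,x^j\rangle\big)+\tau^{2N_j}(1+\eta_j)\xi_j'\Big]=\sum_\mu L_\mu(x)\,\mu(\tau,\eta),$$
where the $\mu$ are monomials and the $L_\mu$ are linear forms.

Form a set $\mathcal M$ as follows. For each monomial $\tau^\nu\eta^\beta$ occurring in $G$, include $\tau^2,\dots,\tau^\nu$ and all $\tau^\nu\eta^\gamma$ with $\gamma\le\beta$. Set $L_\mu=0$ for the added monomials. For each $\mu\in\mathcal M$, fix a factorization
$$\mu=\omega_\mu\mu',\qquad \omega_\mu\in\{\tau,\eta_1,\eta_2,\dots\},\quad\mu'\in\mathcal M\cup\{\tau\}.$$

The maximizing vector $y$ consists of $\tau$, the $\eta_j$, and one variable $y_\mu$ for each $\mu\in\mathcal M$, all in $[-1,1]$. Write $y_\tau=\tau$, and define
$$u=x'+e\,x''+\sum_j\Big[\big(\tfrac12\|x^j\|^2-\xi_j\big)_++\big(\psi_j(x^j)-\xi_j'\big)_+\Big],$$
$$K=\kappa\tau(x'-x'')+\sum_{\mu\in\mathcal M}L_\mu(x)y_\mu,\qquad v=q_0(y)+\Gamma\sum_{\mu\in\mathcal M}|y_\mu-\omega_\mu y_{\mu'}|,$$
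where $e=\exp(1)$ and
$$q_0(y)=\tfrac12\|\eta\|^2+\tfrac\kappa2\Big(\tau^2+\sum_{\mu\in\mathcal M}y_\mu^2\Big).$$
First choose $\Gamma\ge1$ so that $|L_\mu|\le\Gamma-1$ on $C_0$ for all $\mu$. Then choose $\kappa>0$ so large that
$$\Gamma\sum_{\mu\in\mathcal M}|\omega_\mu y_{\mu'}|\le\tfrac12q_0(y)\qquad\text{for all }y.\tag{6}$$
This is possible because every factor $y_{\mu'}$ carries the weight $\kappa$ in $q_0$.

By (6), $v$ is a maximum of convex quadratics. Thus (A1)–(A3) hold, and $K$ is bilinear. If all $\psi_j$ are linear, the pieces of $u$ also have degree at most two.

**Claim 6.3.** For every admissible choice, $y\to0$, and $y_\mu=\mu(\tau,\eta)$ for large $k$. Moreover,
$$\tau=t+O(t^2),\qquad X_j:=\eta_j/\tau^{2N_j}=\xi_j'+O(t^{N_j}).\tag{7}$$
In particular, the *output register* $X_j$ is bounded.

**Proof.** Choose $x^0\in C_0$ with $x'=x''=0$ and $u(x^0)=0$. By (6), $f(x^0,y)\le-q_0(y)/2$. Any saddle point $(\bar x,\bar y)$ satisfies
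$$f(x^0,\bar y)\ge f(\bar x,\bar y)\ge f(\bar x,0)\ge0.$$
So $\bar y=0$, and Theorem 2.1 gives $y\to0$. The penalty derivatives in $y$ are therefore $O(t^\infty)$.

Let $\sigma_\mu$ be the subgradient of the absolute value with index $\mu$ occurring in (2). Stationarity in $y_\mu$ gives $\Gamma\sigma_\mu=L_\mu(x)+o(1)$. Since $x$ is eventually feasible, $|\sigma_\mu|<1$ for large $k$. Thus $y_\mu=\omega_\mu y_{\mu'}$, and by induction on the degree $y_\mu=\mu(\tau,\eta)$.

Restrict $F_k(x_k,\cdot)$ to the manifold defined by these equations. At its maximizer, with gradients taken in $(\tau,\eta)$,
$$\nabla\Big[\tfrac12\|\eta\|^2+\tfrac\kappa2\Big(\tau^2+\sum_{\mu\in\mathcal M}\mu^2\Big)\Big]=\nabla\big[\kappa\tau(x'-x'')+G\big]+O(t^\infty).\tag{8}$$
Every $\mu\in\mathcal M$ is divisible by $\tau^2$, and $G$ is divisible by $\tau^3$. So the $\tau$-component of (8) reads
$$\tau+O(\tau^2)=x'-x''+O(t^\infty).$$

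Stationarity in $x',x''$ gives $-P'(x')=1+\kappa\tau$ and $-P'(x'')=e-\kappa\tau$. Both variables are therefore less than $1/2$, and
$$x'-x''=t\ln\frac{e-\kappa\tau}{1+\kappa\tau}+O(t^\infty).$$
Since $\tau\to0$, the last two displays give first $\tau\sim t$ and then $\tau=t+O(t^2)$.

Every member of $\mathcal M$ containing $\eta_j$ is divisible by $\tau^{2N_j}$. The terms of $G$ from later gates are divisible by $\tau^{3N_j}$, and those from earlier gates do not contain $\eta_j$. Hence the $\eta_j$-component of (8) is $\eta_j=\tau^{2N_j}\xi_j'+O(t^{3N_j})$. □

When discussing one gate, we omit $j$ and write $x$ for $x^j$.

**Claim 6.4.** Suppose that $A\ge t^\nu$ for some $\nu$ and all large $k$. Then
$$X=\psi(x)+O(t^N),\qquad Ax-B+\tau^{-N}P'(x)=O(t^N),\tag{9}$$
where $P'$ acts coordinatewise.

**Proof.** Let $\sigma,\sigma'\in[0,1]$ be the subgradients of the two positive parts of this gate. Stationarity gives
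$$\sigma=\tau^NA+P'(\xi),\qquad\sigma'=\tau^{2N}(1+\eta_j)+P'(\xi'),$$
$$\sigma x+\sigma'\nabla\psi(x)-\tau^NB+P'(x)=0.$$
The quantity $\tau^NA$ tends to zero and is bounded below by a power of $t$.

If $\xi>\|x\|^2/2$, then $\sigma=0$, whereas $P'(\xi)\ge P'(-R/2)=O(t^\infty)$. If $\xi<\|x\|^2/2$, then $\sigma=1$, whereas $P'(\xi)\le P'(R/2)=O(t^\infty)$. Both cases contradict the first equation. Hence $\xi=\|x\|^2/2$ and $\sigma=\tau^NA+O(t^\infty)$.

The same argument gives $\xi'=\psi(x)$ and $\sigma'=O(t^{2N})$. Now (9) follows from (7) and the third equation. □

We adopt the following convention. Fix a family of admissible choices. An estimate *holds* for a circuit if it is true for large $k$, along every choice in the family, in the problem of that circuit *and of each of its extensions*. The threshold for $k$ and the constants in $O(\cdot)$ may depend on the choice and the extension. Displayed exponents and bounds may not. Claims 6.3 and 6.4 apply to every circuit, so they yield estimates of this kind.

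**Claim 6.5.** Let $U,V$ be registers of a circuit. In each case below, the circuit has an extension with the stated property.

(a) If $V\ge t^\nu$ holds, some register equals $U/V+O(t)$.

(b) Let $U$ be a vector of registers for which $\|U\|_\infty\le M$ holds, and let $\psi$ be convex and analytic. Then the last gate has $x=U+O(t)$ and $X=\psi(U)+O(t)$.

(c) There are registers equal to $t\ln\rho+O(t^3)$ and $t\ln\tau+O(t^3)$. If $V\ge t^\nu$ holds, there is also one equal to $t\ln V+O(t^3)$.

(d) If $|V|\le2\ln\ell$ holds, some register equals $e^V+O(t^{1/2})$.

Parts (a), (c), and (d) use only scalar gates with $\psi(x)=x$.

**Proof.** We may take $\nu$ to be a nonnegative integer. Consider first a gate with $Q=[-M-1,M+1]^{n_j}$, for which $A\ge t^\nu$ and $\|B/A\|_\infty\le M$ hold. Then $P'(B/A)=O(t^\infty)$. Take the inner product of the second relation in (9) with $x-B/A$. Monotonicity of $P'$ gives
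$$x=B/A+O(t^{N-\nu}).$$
With $A=1$ and $B=U$, this proves (b).

For (a), $U=O(t^{-\nu'})$, where $\nu'$ is its degree in $1/\tau$. Take $M=1$, $A=V$, and $B=\tau^{\nu+\nu'+1}U$. For large $N$, the required register is $X/\tau^{\nu+\nu'+1}$.

For (c), take $Q=[0,1]$, $A=\tau^2V$, $B=-V$, and $N\ge\nu+3$. By (9),
$$-P'(x)=\tau^NV(1+O(t^2)).$$
Thus $x<1/2$, and the upper constraint contributes only $O(t^\infty)$. Taking logarithms gives
$$X=t\ln\rho-Nt\ln\tau-t\ln V+O(t^3).$$
Use two such gates with $V=1$ and different values of $N$. Linear combinations of their outputs give $t\ln\rho$ and $t\ln\tau$. A third gate then gives $t\ln V$.

For (d), first apply (c). Then take $Q=[0,1]$, $A=1$, and a register
$$B=t\ln\rho-(N+2)t\ln\tau-\tau V+O(t^3).$$
Only the coefficients of $B$ depend on $N$, so the divisibility requirement is met for large $N$. Since $B\to0$, (9) forces $x<1/2$. For $\delta=x-B$, it becomes
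$$\delta=De^{-r\delta}+O(t^N),\qquad D=\rho\tau^{-N}e^{-rB}=\tau^2e^V(1+O(t\ell)).$$
As $D>0$ and $N\ge3$, we have $\delta\ge-O(t^3)$, so $e^{-r\delta}\le2$ eventually. It follows that $\delta=O(t^2\ell^2)$ and $e^{-r\delta}=1+O(t\ell^2)$. Hence
$$(X-B)/\tau^2=e^V+O(t\ell^4).\qquad\square$$

Let $\mathcal F$ be a finite family of definable functions on $[0,1]$. Call an admissible choice *$\mathcal F$-regular* if $|\varphi(\alpha_k)|\le\ell$ for all $\varphi\in\mathcal F$ and all large $k$. A choice with constant exponent is regular for every $\mathcal F$.

Call a definable function $\varphi$ on $[0,1]$ *representable* if there are $\mathcal F$ and $\epsilon>0$ with the following property: every circuit has an extension with a register $W$ for which
$$W=\varphi(\alpha_k)+O(t^\epsilon)$$
holds for the family of $\mathcal F$-regular choices. By successive extensions, finitely many representable functions can be represented in one circuit.

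**Claim 6.6.** Every definable function on $[0,1]$ is representable. Elementary functions require only gates with linear $\psi$.

**Proof.** Constants are registers. Since $-t\ln\tau=t\ell+O(t^2)$ and $\alpha_k=1-(t\ln\rho)/(t\ell)$, Claim 6.5(a),(c) gives a register equal to $\alpha_k+O(t)$ for all admissible choices.

We check the elementary operations, enlarging $\mathcal F$ and decreasing $\epsilon$ at each step.

- For sums and products, add the operands to $\mathcal F$. The error is $O(t^\epsilon\ell)$.
- For $e^\varphi$, add $e^{\varphi}$ and $e^{-\varphi}$ to $\mathcal F$, and use Claim 6.5(d).
- For $\ln\varphi$ with $\varphi>0$, add $\varphi$ and $1/\varphi$ to $\mathcal F$. Then $1/(2\ell)\le W\le2\ell$. Use Claim 6.5(c) and divide by $\tau$.
- For $\varphi^\dagger$, add $\varphi^\dagger$ to $\mathcal F$ and choose an integer $i$ with $(2i-1)\epsilon\ge2$. Apply Claim 6.5(a) to $W^{2i-1}/(W^{2i}+\tau)$. If $\varphi(\alpha_k)=0$, this quotient is $O(t)$. Otherwise $|\varphi(\alpha_k)|\ge1/\ell$, and the quotient differs from $1/\varphi(\alpha_k)$ by $O(t^\epsilon\ell^2+t\ell^{2i+1})$.

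This proves the assertion on elementary functions. With $\chi=\varphi\varphi^\dagger$, we also have
$$|\varphi|=\chi\exp\big[\tfrac12\ln(\varphi^2+1-\chi)\big],\qquad\mathbf 1_{\{\varphi>0\}}=\tfrac12(|\varphi|+\varphi)\varphi^\dagger.$$
So representability is preserved by definitions by cases according to signs. This covers the logarithm extended by zero, and gluing over finitely many points and intervals.

By (O1) and (O4), it remains to treat restricted analytic functions. Let $\phi$ be analytic near $[-1,1]^\nu$, and choose $c>1$ such that it is analytic near $[-c,c]^\nu$. The function $\phi(c\tanh x_1,\dots,c\tanh x_\nu)$ is analytic on $\mathbb R^\nu$ and has a bounded Hessian. Adding $M\|x\|^2$, with $M$ large, gives a convex analytic function $\psi$.

Let $\varphi_1,\dots,\varphi_\nu$ be representable, and let $\chi$ be the indicator of $\{\max_i|\varphi_i|\le1\}$. The functions
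$$\omega_i=\tfrac12\ln\frac{c+\chi\varphi_i}{c-\chi\varphi_i}$$
are bounded and representable. The restricted function evaluated at $(\varphi_1,\dots,\varphi_\nu)$ equals $\chi\,[\psi(\omega)-M\|\omega\|^2]$. This is representable by Claim 6.5(b). □

Now let $\zeta$ be bounded and definable, and set $\zeta(1)=0$. Represent its components by a vector of registers $U$. Append the gate of Claim 6.5(b), with $\psi=0$ and $M=1+\sup\|\zeta\|_\infty$, and list its vector $x^j$ first among the minimizing variables. Every choice with constant exponent $\alpha$ is regular, so $\Pi z_k\to\zeta(\alpha)$. If $\zeta$ is elementary, all the functions $\psi_j$ are linear. This proves Theorem 4.1. □

**Proof of Theorem 5.1.** The preceding construction may fail when $\alpha_k$ approaches one of finitely many points too quickly. Near those points we switch to an interpolating polynomial.

Let $\varphi$ be a component of $\zeta$. Represent it using a nonempty family $\mathcal F$, and apply Claim 6.5(b) with $\psi(x)=x$. The output $X$ satisfies $X-\varphi(\alpha_k)\to0$ along $\mathcal F$-regular choices. By Claim 6.3, it is bounded along every admissible choice.

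Let $E\subset[0,1]$ be a finite set containing $0$, $1$, and all discontinuities of members of $\mathcal F$. Put $p_0(\alpha)=\prod_{\beta\in E}(\alpha-\beta)^2$, and let $p_1$ be a polynomial equal to $\varphi$ on $E$. For large $\Theta$, the quantity
$$\max\{|\phi(\alpha)|\mid\phi\in\mathcal F,\ \alpha\in[0,1],\ p_0(\alpha)\ge1/\Theta\}$$
is finite and definable in $\Theta$. By (O3), it is eventually bounded by the $i$th iterate of $\exp$ at $\Theta$, for some $i$.

Let $\Theta_k\to\infty$ be the $i$th iterated logarithm of $\ell$. For any admissible choice, the indices with $p_0(\alpha_k)\ge1/\Theta_k$, if infinite in number, form an $\mathcal F$-regular choice.

Claim 6.5(c), followed by division by $\tau$, gives a register equal to $\ell+O(t\ell)$. Repeating this $i$ times gives $\Theta_k+O(t\ell)$. These estimates, like the estimate for $\alpha_k$, hold for all admissible choices. Using Claim 6.5(a), we obtain a register
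$$Y=\chi_kX+(1-\chi_k)p_1(\alpha_k)+o(1),\qquad\chi_k=\frac{\Theta_kp_0(\alpha_k)^2}{1+\Theta_kp_0(\alpha_k)^2}.$$
Thus
$$Y-\varphi(\alpha_k)=\chi_k[X-\varphi(\alpha_k)]+\frac{(p_1-\varphi)(\alpha_k)}{1+\Theta_kp_0(\alpha_k)^2}+o(1).$$

The first term tends to zero on the indices with $p_0(\alpha_k)\ge1/\Theta_k$, by regularity. It tends to zero on the other indices because $\chi_k\le1/\Theta_k$ there and $X$ is bounded. The second term tends to zero because $p_1-\varphi$ is continuous on $[0,1]$ and vanishes at the zeros of $p_0$.

Do this successively for all components of $\zeta$. Finish with the gate of Claim 6.5(b), with $\psi=0$, now applied to the family of all admissible choices. No nonlinear $\psi$ has been added beyond those needed to represent $\zeta$. □

**Proof of Corollary 5.1.** Necessity follows from Theorem 3.1(iii) and (O2). Conversely, by (O2), a set with the stated properties is definably homeomorphic to a finite connected graph, possibly a single point. A walk through all its edges gives a continuous definable map $\zeta$ from $[0,1]$ onto the set. For the problem of Theorem 5.1,
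$$\zeta([0,1))\subset\Pi\mathcal A\subset\zeta([0,1]).$$
Since $\Pi\mathcal A$ is closed, it equals $\zeta([0,1])$. □

## 7. Conclusions

Under (A1)–(A3), the exponential penalty method has a parameter-independent limit when the nondifferentiable terms are polyhedral or the two players are uncoupled. In the full class, Theorem 4.1 and Corollary 5.1 characterize the possible dependence on a constant exponent and the possible attainable sets, up to auxiliary coordinates. The number of these coordinates depends on the map being realized. We have not determined which maps occur in a prescribed dimension.
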